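\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dG}{\partial_\delta^{\mathrm{G}}}
\newcommand{\dP}{\partial_\delta^{\mathrm{P}}}
\newcommand{\pzos}{\texttt{PZOS}}

\title{Average the Cost, Not the Response:\\
A Short Convergence Proof for a Partial Zeroth-Order Method for MPECs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mathematical programs with equilibrium constraints in which the
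leader can differentiate their own cost, but can only query the followers'
Lipschitz response. Fischer and Paccagnan proved that their algorithm \pzos{}
reaches Goldstein and partial Goldstein stationary points in
$\mathcal{O}(d^{3/2}/(\mu\varepsilon^4))$ iterations, where $d$ is the leader's
dimension and $\mu$ the smoothing radius. Their proof smooths the vector-valued
response, develops a calculus for it, and runs one descent analysis for each
stationarity notion. We give a short proof of the same theorem, with the same
assumptions, radii, step size and rate. We average the leader's cost over nearby
responses while holding the leader's decision fixed. Only scalar functions are
then smoothed, and a single descent inequality gives both guarantees.
\end{abstract}

\section{Introduction}

In a mathematical program with equilibrium constraints (MPEC), a leader picks a
decision $x$, the followers settle at an equilibrium $y^*(x)$, and the leader
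pays $F(x)=f(x,y^*(x))$. Often $f$ is known, whereas $y^*$ is non-smooth and can
only be observed. A road authority, for example, has a formula for its revenue
but must measure the traffic that a toll produces.

One can apply a zeroth-order method to $F$ as a whole~\cite{cui,lin}, at the price
of ignoring $\nabla f$. The algorithm \pzos{} of Fischer and Paccagnan~\cite{fp}
uses $\nabla f$ exactly and takes finite differences of $y^*$ alone. Their main
theorem gives convergence in two senses, Goldstein and partial Goldstein
stationarity. Its proof~\cite[App.~C]{fp} is built on the smoothed response
$y_\mu(x)=\E y^*(x+\mu u)$, with $u$ uniform in the unit ball, and on the
surrogate $f(x,y_\mu(x))$. It consists of ten lemmas, a proposition and two
descent analyses, and imports three results on scalar smoothing.

Here we move the expectation outside the cost and work with
\begin{equation}\label{eq:Phi}
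  \Phi(x)=\E f\bigl(x,\,y^*(x+\mu u)\bigr).
\end{equation}
The algorithm is unchanged, since $\Phi$ appears only in the analysis. This gives
two simplifications.

\begin{enumerate}[label=C\arabic*,leftmargin=*]
\item \textbf{Scalar smoothing suffices.} With the first argument of $f$ frozen,
$\Phi$ is the ball average of a scalar Lipschitz function. A quadratic upper
bound on $\Phi$ follows by adding two inequalities. We never form $y_\mu$, so its
feasibility, its differentiability, and the formula, norm, Lipschitz constant and
Goldstein inclusion of its Jacobian are not needed. Nor do we need to prove that
the surrogate is smooth.

\item \textbf{One descent inequality for both notions.} The mean step of \pzos{},
the slope of $\Phi$, and a Goldstein subgradient of $F$ are averages of one
chain-rule expression at three nearby arguments. One Lipschitz estimate compares
them, and one telescoping sum gives both guarantees. The Carath\'eodory
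decomposition, Clarke's chain rule and the second descent analysis drop out.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:alg} recall the setting and the algorithm.
Section~\ref{sec:main} states the theorem and outlines the argument.
Appendix~\ref{app:proof} gives the complete proof, including the three scalar
results that \cite{fp} imports. No result of \cite{fp} is used.

\subsection{Related Work}

\noindent\textbf{Scalar smoothing and Goldstein stationarity.}
The spherical formula for the gradient of a ball average appears in Flaxman et
al.~\cite{flaxman}, the $\sqrt d$ smoothness bound in Yousefian et
al.~\cite{yousefian}, and the second-moment bound for the symmetric two-point
estimator in Shamir~\cite{shamir}. Akhavan et al.~\cite{akhavan} obtain such
moment bounds from Poincar\'e inequalities. Lemma~\ref{lem:scalar} collects these
facts, and we claim no novelty for it or its proof. Lin et al.~\cite{lin} showed
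that the gradient of a ball average is a Goldstein subgradient. Telescoping to a
random iterate follows Ghadimi and Lan~\cite{gl}, and the polarization identity is
a standard tool for biased gradients, see e.g.~\cite{as}.

\smallskip
\noindent\textbf{Methods with partial gradient information.}
Sow et al.~\cite{sow} estimate only the response Jacobian in smooth bilevel
problems, and Chayti et al.~\cite{chayti} track the unknown part of the gradient
of a smooth objective. Neither covers a non-smooth $F$. Two ideas behind
\eqref{eq:Phi} are familiar: the decoupled risk of performative
prediction~\cite{perdomo} separates the two roles of $x$, and
\cite{aghasi,rando} smooth blocks of variables with different parameters.
The closest works are \cite{fp} and Jiang and Bolognani~\cite{jb}. From \cite{fp}
we keep the plan of a biased descent on a surrogate, and the observation, made in
the proof of their Lemma~9, that the random part of a step is a scalar two-point
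estimator. Jiang and Bolognani~\cite[Prop.~2]{jb} identify the mean step as the
smoothed gradient, and hence a Goldstein subgradient, of a scalar model in which
$f$ is linearized. Our treatment of the mean step amounts to the same observation.
Their convergence result concerns a different algorithm and criterion, of
Frank--Wolfe type on a compact set.

\section{Problem Formulation}\label{sec:problem}

Let $f:\R^d\times\R^m\to\R$ be the leader's cost. For $x\in\R^d$, let
$y^*(x)\in\R^m$ be the solution, assumed unique, of the followers' variational
inequality. The goal is to minimize $F(x)=f(x,y^*(x))$ over $\R^d$. Norms are
Euclidean for vectors and spectral for matrices. The assumptions are those
of~\cite{fp}.

\begin{assumption}[Bounded suboptimality]\label{ass:gap}
The starting point satisfies $F(x_0)-\inf F\le\Delta$ for some $\Delta>0$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
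The cost $f$ is differentiable, and the maps $f$, $\nabla f$ and $y^*$ are
Lipschitz with constants $L_f$, $L_g$ and $L_y$. In particular,
$\norm{\nabla_xf},\norm{\nabla_yf}\le L_f$.
\end{assumption}

\section{The Partial Gradient Zeroth-order Algorithm}\label{sec:alg}

Fix a radius $\mu>0$, a step size $\alpha>0$ and a horizon $T$. For
$t=0,\dots,T-1$, \pzos{} draws an independent direction $v_t$ uniformly from the
unit sphere of $\R^d$ and sets
\begin{equation}\label{eq:alg}
\begin{aligned}
  H_t&=\frac{d}{2\mu}\bigl(y^*(x_t+\mu v_t)-y^*(x_t-\mu v_t)\bigr)v_t^\top,\\
  g_t&=\nabla_xf(x_t,y^*(x_t))+H_t^\top\nabla_yf(x_t,y^*(x_t)),\\
  x_{t+1}&=x_t-\alpha g_t.
\end{aligned}
\end{equation}
It returns $x_R$, where $R$ is independent of the directions and uniform on
$\{0,\dots,T-1\}$.

\section{Main Result}\label{sec:main}

\noindent\textbf{Clarke Jacobian.}
Write $Jy^*(z)$ for the Jacobian of $y^*$ at a point of differentiability. The
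Clarke Jacobian $\partial y^*(z)$ is the convex hull of all limits of $Jy^*(z_k)$
along such points $z_k\to z$~\cite{clarke}. A constant sequence shows that
$Jy^*(z)\in\partial y^*(z)$ whenever $Jy^*(z)$ exists.

\smallskip
\noindent\textbf{Goldstein stationarity.}
Following \cite{fp}, the Goldstein and partial Goldstein subdifferentials of
radius $\delta$ are
\begin{align*}
\dG F(x)&=\co\bigl\{\nabla_xf(z,y^*(z))+M^\top\nabla_yf(z,y^*(z)):
   \norm{z-x}\le\delta,\ M\in\partial y^*(z)\bigr\},\\
\dP F(x)&=\bigl\{\nabla_xf(x,y^*(x))+M^\top\nabla_yf(x,y^*(x)):
   M\in\co\textstyle\bigcup_{\norm{z-x}\le\delta}\partial y^*(z)\bigr\}.
\end{align*}
Both are convex, the second being an affine image of a convex set. We write
$\dist(0,C)$ for the least norm of an element of $C$. A point $x$ is
$(\delta,\varepsilon)$-Goldstein stationary when
$\dist(0,\dG F(x))\le\varepsilon$, and $(\delta,\varepsilon)$-partial Goldstein
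stationary when $\dist(0,\dP F(x))\le\varepsilon$.

\begin{theorem}[{Convergence of \pzos{}, \cite[Thm.~1]{fp}}]\label{thm:main}
Let Assumptions~\ref{ass:gap} and~\ref{ass:reg} hold, let $\delta,\varepsilon>0$,
and put $C_p=L_g(1+L_y)L_y$ and $C_f=L_g(1+L_y)(1+2L_y)$. Run \eqref{eq:alg} with
$0<\mu<1$ and $\alpha=c\,\mu^{1/2}/(T^{1/2}d^{3/4})$, where $c$ lies in a fixed
interval $[c_1,c_2]\subset(0,\infty)$. There is a constant $K$, depending only on
$c_1,c_2,\Delta,L_f,L_g,L_y$, such that the following hold for every
$T\ge Kd^{3/2}/(\mu\varepsilon^4)$.
\begin{itemize}[leftmargin=*]
\item \textbf{Partial Goldstein stationarity:} if
$\mu\le\min\bigl(\delta,\varepsilon/(\sqrt2\,C_p)\bigr)$, then
\[\E\dist\bigl(0,\dP F(x_R)\bigr)\le\varepsilon.\]
\item \textbf{Goldstein stationarity:} if
$\mu\le\min\bigl(\delta,\varepsilon/(2C_f)\bigr)$, then
\[\E\dist\bigl(0,\dG F(x_R)\bigr)\le\varepsilon.\]
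\end{itemize}
\end{theorem}

\noindent\textbf{Proof sketch of Theorem~\ref{thm:main}.}
The three steps below are carried out in full in Appendix~\ref{app:proof}.

\smallskip
\noindent\textbf{Step 1: Scalar smoothing} (Appendix~\ref{app:scalar}).
The ball average of a scalar Lipschitz function is
$\mathcal{O}(\sqrt d/\mu)$-smooth. The two-point estimator of its gradient is
unbiased and has second moment $\mathcal{O}(d)$.

\smallskip
\noindent\textbf{Step 2: One chain rule at three arguments}
(Appendix~\ref{app:surrogate}).
Average $\nabla_xf(w)+Jy^*(z)^\top\nabla_yf(w)$ over $z=x+\mu u$. The choice
$w=(x,y^*(x))$ gives the mean step $p$, which certifies partial Goldstein
stationarity. The choice $w=(x,y^*(z))$ gives the slope $r$ of $\Phi$. The choice
$w=(z,y^*(z))$ gives a vector $q$ that certifies Goldstein stationarity.
Consecutive choices differ in one argument, by at most $L_y\mu$ and $\mu$.

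\smallskip
\noindent\textbf{Step 3: Convergence to both notions} (Appendix~\ref{app:conv}).
To first order, a step lowers $\Phi$ in expectation by
$\alpha\inner{p}{r}=\frac\alpha2(\norm p^2+\norm r^2-\norm{p-r}^2)$. Telescoping
shows that $p$ and $r$ are both small at $x_R$, and hence so is $q$.

\smallskip
\noindent\textbf{Limitations.}
The contribution is the proof. The order of the rate is that of \cite{fp}, and,
as there, the leader is unconstrained and the response is observed exactly.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Throughout, $u$ is uniform in the unit ball of $\R^d$ and $v$ is uniform on the
unit sphere. We abbreviate
\[
  L=L_fL_y,\qquad \kappa=L_g(1+L_y),\qquad\text{so that}\qquad
  C_p=\kappa L_y,\qquad C_f=2C_p+\kappa .
\]
We rely on three textbook facts.
\begin{itemize}[leftmargin=*]
\item \emph{Rademacher's theorem}~\cite{eg}. A Lipschitz map on $\R^d$ is
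differentiable almost everywhere.
\item \emph{The divergence theorem on the ball}~\cite{eg}. For Lipschitz
$\phi:\R^d\to\R$, we have $\E\nabla\phi(u)=d\,\E[\phi(v)v]$. The factor $d$ is the
ratio of the area of the sphere to the volume of the ball.
\item \emph{The Poincar\'e inequality on the sphere}~\cite{bgl}. For $d\ge2$ and
$L$-Lipschitz $\phi$ with $\E\phi(v)=0$, we have $\E[\phi(v)^2]\le L^2/(d-1)$.
\end{itemize}

\subsection{Smoothing Properties of Scalar Functions}\label{app:scalar}

The following lemma is known~\cite{flaxman,yousefian,shamir}. We prove it to keep
the paper self-contained.

\begin{lemma}[Scalar smoothing]\label{lem:scalar}
For an $L$-Lipschitz function $h:\R^d\to\R$, let
\[
  h_\mu(x)=\E h(x+\mu u),\qquad
  \hat h(x,v)=\frac{d}{2\mu}\bigl(h(x+\mu v)-h(x-\mu v)\bigr)v .
\]
Then, for all $x\in\R^d$:
\begin{enumerate}[label=(\roman*)]
\item $\nabla h_\mu(x)=\E\nabla h(x+\mu u)=\E\hat h(x,v)$;
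\item $\nabla h_\mu$ is $(L\sqrt d/\mu)$-Lipschitz;
\item $\E\norm{\hat h(x,v)}^2\le2dL^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Almost surely $h$ is differentiable at $x+\mu u$, and its difference quotients
are bounded by $L$. Dominated convergence gives the first equality. The divergence
theorem then gives $\nabla h_\mu(x)=\frac d\mu\E[h(x+\mu v)v]$, which equals
$\E\hat h(x,v)$ because $v$ and $-v$ have the same law.

(ii) A unit vector $e$ satisfies $\E[\inner{e}{v}^2]=1/d$. By the last formula and
Cauchy--Schwarz,
\[
  \inner{e}{\nabla h_\mu(x)-\nabla h_\mu(x')}
  \le\frac d\mu\,L\norm{x-x'}\,\E|\inner{e}{v}|
  \le\frac{L\sqrt d}{\mu}\norm{x-x'} .
\]

(iii) We have $\norm{\hat h(x,v)}=d\,|\phi(v)|$, where
$\phi(v)=(h(x+\mu v)-h(x-\mu v))/(2\mu)$ is $L$-Lipschitz and odd, hence of mean
zero. For $d\ge2$, the Poincar\'e inequality gives
$d^2\E[\phi(v)^2]\le d^2L^2/(d-1)\le2dL^2$. For $d=1$, use $|\phi(v)|\le L$.
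\end{proof}

\subsection{Surrogate Function and Estimator Properties}\label{app:surrogate}

Fix $x$ and let $z=x+\mu u$. Almost surely $Jy^*(z)$ exists and has norm at most
$L_y$, so the map
\[
  D_z(w)=\nabla_xf(w)+Jy^*(z)^\top\nabla_yf(w),\qquad w\in\R^d\times\R^m,
\]
is $\kappa$-Lipschitz in $w$. Averaging over $z$, define
\[
  p(x)=\E D_z(x,y^*(x)),\qquad
  r(x)=\E D_z(x,y^*(z)),\qquad
  q(x)=\E D_z(z,y^*(z)).
\]
Recall that $\Phi(x)=\E f(x,y^*(z))$. Since $\norm{z-x}\le\mu$ and
$\norm{y^*(z)-y^*(x)}\le L_y\mu$,
\begin{equation}\label{eq:close}
  \norm{p(x)-r(x)}\le C_p\mu,\qquad
  \norm{r(x)-q(x)}\le\kappa\mu,\qquad
  |\Phi(x)-F(x)|\le L\mu .
\end{equation}

\begin{lemma}[Mean step and slope of the surrogate]\label{lem:step}
Let $\sigma^2=L_f^2+2L_fL+2dL^2$ and $\beta=L_g(1+2L_y)+L\sqrt d/\mu$. Under
Assumption~\ref{ass:reg}:
\begin{enumerate}[label=(\roman*)]
\item $\E[g_t\mid x_t]=p(x_t)$ and $\E[\norm{g_t}^2\mid x_t]\le\sigma^2$;
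\item $\Phi(x+s)\le\Phi(x)+\inner{r(x)}{s}+\frac\beta2\norm s^2$ for all
$x,s\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $x_t=x$, and write $a=\nabla_xf(x,y^*(x))$ and
$b=\nabla_yf(x,y^*(x))$. The function $h=\inner{b}{y^*(\cdot)}$ is $L$-Lipschitz,
with $\nabla h(z)=Jy^*(z)^\top b$ almost surely, and \eqref{eq:alg} reads
$g_t=a+\hat h(x,v_t)$. By Lemma~\ref{lem:scalar}(i) and (iii), the mean of $g_t$ is
$a+\E\nabla h(z)=p(x)$, and its second moment is at most
$\norm a^2+2\inner{a}{\E\nabla h(z)}+2dL^2\le\sigma^2$.

(ii) Now take $h=f(x,y^*(\cdot))$, with $x$ frozen. This function is
$L$-Lipschitz, $h_\mu(x)=\Phi(x)$, and
$\nabla h(z)=Jy^*(z)^\top\nabla_yf(x,y^*(z))$ almost surely. The descent lemma in
the first argument of $f$, followed by $\norm{y^*(z+s)-y^*(z)}\le L_y\norm s$,
gives
\begin{align*}
  \Phi(x+s)=\E f(x+s,y^*(z+s))
  &\le h_\mu(x+s)+\inner{\E\nabla_xf(x,y^*(z+s))}{s}+\tfrac12L_g\norm s^2\\
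  &\le h_\mu(x+s)+\inner{\E\nabla_xf(x,y^*(z))}{s}
      +\tfrac12L_g(1+2L_y)\norm s^2 .
\end{align*}
By Lemma~\ref{lem:scalar}(i) and (ii), the descent lemma for $h_\mu$ gives
\[
  h_\mu(x+s)\le\Phi(x)+\inner{\E[Jy^*(z)^\top\nabla_yf(x,y^*(z))]}{s}
  +\frac{L\sqrt d}{2\mu}\norm s^2 .
\]
Add the two inequalities. The linear terms sum to $\inner{r(x)}{s}$.
\end{proof}

\subsection{Convergence to Goldstein Stationary Points}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Descent.} Since $\norm{g_t}\le L_f+dL$, all expectations below are finite.
Apply Lemma~\ref{lem:step}(ii) with $s=-\alpha g_t$, and then
Lemma~\ref{lem:step}(i):
\[
  \E[\Phi(x_{t+1})\mid x_t]
  \le\Phi(x_t)-\alpha\inner{r(x_t)}{p(x_t)}+\tfrac12\alpha^2\beta\sigma^2 .
\]
By \eqref{eq:close}, we have $\Phi(x_0)-\inf\Phi\le\Delta+2L\mu$ and
\[
  2\inner{r}{p}=\norm p^2+\norm r^2-\norm{p-r}^2
  \ge\norm p^2+\norm r^2-C_p^2\mu^2 .
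\]
Take expectations, sum over $t<T$, and divide by $\alpha T/2$:
\begin{equation}\label{eq:master}
  \E\bigl[\norm{p(x_R)}^2+\norm{r(x_R)}^2\bigr]\le C_p^2\mu^2+\eta^2,
  \qquad
  \eta:=\Bigl(\frac{2(\Delta+2L\mu)}{\alpha T}+\alpha\beta\sigma^2\Bigr)^{1/2}.
\end{equation}

\emph{From $p$ and $q$ to the subdifferentials.} Fix $x$ and let $z=x+\mu u$.
Almost surely $Jy^*(z)\in\partial y^*(z)$ and $\norm{z-x}\le\mu\le\delta$, so by
definition
\[
  D_z(x,y^*(x))\in\dP F(x),\qquad D_z(z,y^*(z))\in\dG F(x).
\]
The distance to a convex set is a convex function. By Jensen's inequality, the
means $p(x)$ and $q(x)$ are therefore at distance zero from the respective sets.
Hence $\dist(0,\dP F(x))\le\norm{p(x)}$ and
$\dist(0,\dG F(x))\le\norm{q(x)}\le\norm{r(x)}+\kappa\mu$. With \eqref{eq:master}
and Cauchy--Schwarz, we obtain
\begin{align}
  \E\dist\bigl(0,\dP F(x_R)\bigr)&\le\bigl(C_p^2\mu^2+\eta^2\bigr)^{1/2},
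  \label{eq:P}\\
  \E\dist\bigl(0,\dG F(x_R)\bigr)&\le\bigl(C_p^2\mu^2+\eta^2\bigr)^{1/2}+\kappa\mu
  \le C_f\mu+\eta .\label{eq:G}
\end{align}

\emph{Choice of $T$.} Put $A=2(\Delta+2L)$ and
$B=(L_g(1+2L_y)+L)(L_f^2+2L_fL+2L^2)$. Since $\mu<1\le d$, we have
$2(\Delta+2L\mu)\le A$ and $\beta\sigma^2\le Bd^{3/2}/\mu$. The prescribed step
size then gives
\[
  \eta^2\le\Bigl(\frac{A}{c_1}+Bc_2\Bigr)\Bigl(\frac{d^{3/2}}{\mu T}\Bigr)^{1/2}.
\]
With $K=16(A/c_1+Bc_2)^2$, every $T\ge Kd^{3/2}/(\mu\varepsilon^4)$ yields
$\eta\le\varepsilon/2$. The bound \eqref{eq:P} is then at most $\varepsilon$ when
$C_p\mu\le\varepsilon/\sqrt2$, and the bound \eqref{eq:G} is at most $\varepsilon$
when $C_f\mu\le\varepsilon/2$.
\end{proof}

\begin{remark}[Explicit constants]
Let $\Delta_\mu=\Delta+2L\mu$. The step size
$\alpha=(2\Delta_\mu/(T\beta\sigma^2))^{1/2}$ gives
$\eta^4=8\Delta_\mu\beta\sigma^2/T$. By \eqref{eq:P} and \eqref{eq:G}, the two
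guarantees then hold for $T\ge32\,\Delta_\mu\beta\sigma^2/\varepsilon^4$ and
$T\ge128\,\Delta_\mu\beta\sigma^2/\varepsilon^4$, respectively. The thresholds in
\cite[App.~C.3]{fp} have the same form, with factors $32$ and $512$, and involve
unspecified constants $k_1,k_2$. For the values $k_1=1$ and $k_2=2$ supplied by
Lemma~\ref{lem:scalar}, their second-moment bound equals $\sigma^2$ and their
smoothness constant is at least $\beta$. The shorter proof thus loses nothing in
the constants.
\end{remark}

\begin{remark}[Why the first argument is frozen]
The black-box surrogate $\E F(x+\mu u)$ has gradient $q$. Using it in place of
$\Phi$ would replace the bias bound $C_p\mu$ by the bound $(C_p+\kappa)\mu$ on
$\norm{p-q}$. At $\mu=\varepsilon/(\sqrt2\,C_p)$ this equals
$(1+1/L_y)\,\varepsilon/\sqrt2$, which exceeds $\varepsilon$ for small $L_y$.
Freezing the first argument lets the proof reach the stated radius for every
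$L_y$.
\end{remark}

\end{document}
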